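# Convolutional Neural Associative Memories at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural associative memory should learn patterns online, hold many of them, and recover them from noisy queries. For patterns that obey local linear constraints, Karbasi, Salavati and Shokrollahi obtained exponential capacity and tolerance to a linear number of errors, but did not determine the best exponent. We show that this exponent is the Shannon capacity of the noise, for every finite alphabet and every memoryless noise law.

For any input distribution, feasible rate $R$ and gap $\varepsilon$, we construct a network with $n$ pattern neurons and at most $\varepsilon n$ other neurons that stores $e^{Rn}$ patterns. Without being told the noise law, it recalls each pattern under *every* law whose mutual information is at least $R+\varepsilon$. Recall takes $O(\log n)$ parallel rounds, fails with exponentially small probability, and survives a further linear number of adversarial errors. The cluster size is independent of $n$ and polynomial in $1/\varepsilon$.

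## 1 Introduction

Recalling a stored pattern from a noisy query is a decoding problem. A memory with patterns of length $n$ can therefore hold at most $e^{(\mathrm{Cap}+o(1))n}$ patterns, where $\mathrm{Cap}$ is the Shannon capacity of the noise. It is less clear how close a small network of simple neurons can come to this bound.

Karbasi, Salavati and Shokrollahi [1] split a pattern into overlapping clusters and assume that each sub-pattern lies in a subspace. Their Theorem 5 gives a noise threshold for a peeling algorithm in which each cluster removes one error. Their Theorem 6 gives a dataset of size $\Omega(a^{rn})$ for some $a>1$ and $0<r<1$. They describe these results as optimal up to constants, but one of those constants is in the exponent. The two theorems also concern different regimes: the first treats fixed degree distributions, while the second needs clusters of more than $rn$ neurons.

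In this paper we obtain the optimal exponent and the noise tolerance in one network.

- The number of stored patterns reaches the Shannon limit, even if all auxiliary neurons are counted in the network size.
- The same dataset, weights and recall rule serve every memoryless noise law that carries enough information. Under the $\pm1$ noise of [1] with $Q\ge4$ levels, one network recalls $(Q/3)^ne^{-\varepsilon n}$ patterns at every noise level $p_e\in[0,1]$.
- A gap $\varepsilon$ from the limit needs only $\mathrm{poly}(1/\varepsilon)$ connections per neuron.
- Learning is online and becomes exact after a bounded number of updates per cluster.
- For binary patterns, single-error peeling stays a constant away from the limit, so a different recall rule is necessary.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 describe learning and recall. Section 6 states the main result, Theorem 4. All proofs are in Section 7.

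## 2 Related Work

A Hebbian Hopfield network recalls $\Theta(n/\log n)$ random patterns exactly [2]. Kumar, Salavati and Shokrollahi [3] reached exponential capacity by restricting the patterns to a subspace. Overlapping clusters [1], spatial coupling [4] and internal noise [5] were later used to improve the noise tolerance. Mazumdar and Rawat [6] gave a joint guarantee for learning and recall, with exponentially many patterns and $\Omega(n/\mathrm{polylog}\,n)$ adversarial errors.

Outside the subspace model, Hillar and Tran [7] store $2^{\Theta(\sqrt n)}$ patterns at any flip rate below $1/2$. Chaudhuri and Fiete [8] store exponentially many patterns and correct a small constant fraction of errors, using constraint modules of size exponential in their degree. Dense associative memories [9] have exponential capacity but keep every pattern explicitly. To our knowledge, no earlier memory in the subspace model attains the Shannon exponent.

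In coding theory, capacity is attained by expander codes [10], universally over binary symmetric-output channels by spatially coupled codes [11], and with a polynomial gap by polar codes [12]. These codes use parity checks over finite fields. Our constraint neurons can only form real weighted sums.

We borrow several ideas.

- Choosing the dataset as one class of a hash function follows Slepian and Wolf [13].
- Geometrically varying gains come from sparse superposition codes [14, 15].
- Our recall iteration is a noisy form of orthogonal approximate message passing [16, 17]. Relating an iterative decoder to the area under a mean-square-error curve follows [18].
- Its analysis uses conditioning [19, 17] and the Gaussian-plus-residual decomposition of Li and Wei [20], who handle polynomially many iterations for Gaussian matrices. We prove the version we need for random projections.
- The learning rule uses the novelty filter of Kohonen and Oja [21].
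- The last recall stage is the sign-feedback rule of [1], analysed by the expansion argument of Sipser and Spielman [22].

## 3 Problem Formulation

Patterns lie in $\mathcal Q^n$, where $\mathcal Q=\{0,\dots,Q-1\}$ and $Q\ge2$. Logarithms are natural and $|\cdot|$ is the Euclidean norm. Fix a distribution $\mu$ on $\mathcal Q$, a rate $R>0$ and a gap $\varepsilon\in(0,1)$ with $R+\varepsilon\le H(\mu)$. Put

$$K=\lceil C_1\varepsilon^{-1}\log(2/\varepsilon)\rceil,\qquad b=K^{2C_0},\qquad m=b/K,$$

$$H_*=H(\mu)-R-\varepsilon/2,\qquad \Lambda=KH_*,\qquad \gamma=\frac{\varepsilon}{30\log Q}.$$

Here $C_0$ is a large absolute integer, and $C_1$ is large in terms of $Q$ and $C_0$. In particular $1/K\le\gamma\le1/30$.

### 3.1 Learning Phase

There are two kinds of clusters.

**Blocks.** The pattern neurons are divided into blocks of size $b'=b+Q\sqrt b$, so $n$ is a multiple of $b'$. A block has $b$ *data neurons*. For each $q\in\mathcal Q$ it also has $\sqrt b$ *reference neurons*, which equal $q$ in every pattern and suffer noise like the rest. Data neuron $i$ has the fixed gain $d_i=e^{\Lambda i/b}$, and we write $D=\mathrm{diag}(d_1,\dots,d_b)$. The block has $m$ constraint neurons. It learns weights $B\in\mathbb R^{m\times b}$ and thresholds $s\in\mathbb R^m$ such that its data sub-patterns satisfy $BDx=s$.

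**Groups.** We also fix 64 partitions of the pattern neurons into groups of size $K$. A group has one constraint neuron, with unit weights and a learned threshold.

Each pattern neuron thus lies in 65 clusters. The thresholds make the constraints affine. A constant input makes them linear, as in [1].

### 3.2 Recall Phase

A *noise law* is a stochastic matrix $V(y|x)$ on $\mathcal Q$, applied independently to each entry. The law in [1] adds $+1$ or $-1$, each with probability $p_e/2$, and clips the result to $\mathcal Q$. Let $I(V)$ be the mutual information for input distribution $\mu$, and let $\mathrm{Cap}(V)$ be its maximum over $\mu$.

As in [1], recall alternates forward and backward weighted sums with a scalar update at each pattern neuron. Our neurons are richer in the first stage of recall. They have real-valued states, internal Gaussian noise, and an activation function that depends on the round and on their own query symbol. Each block also has $Q^2+2$ pooling neurons that broadcast counts or averages.

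### 3.3 Capacity

As in [1], the capacity is the size of the largest dataset that can be learned and reliably recalled. We require exact recall of every stored pattern with high probability.

## 4 The Learning Algorithm

A block extracts the new part of each arriving sub-pattern and makes its weights orthogonal to that part.

**Algorithm 1 (learning in a block).** Start with $B=B_0$ and $N=I$. Let $x^\circ$ be the first data sub-pattern.

1. For each later data sub-pattern $x$, compute $\nu=ND(x-x^\circ)$. If $\nu\ne0$, update
$$B\leftarrow B-(B\nu)\nu^\top/|\nu|^2,\qquad N\leftarrow N-\nu\nu^\top/|\nu|^2 .$$
2. Before recall, orthonormalize the rows of $B$ and set $s=BDx^\circ$.

Each group takes as its threshold the sum of its entries in the first pattern.

**Lemma 1.** *Let $B_*\in\mathbb R^{m\times b}$ have orthonormal rows, and put $P=B_*^\top B_*$. Suppose that the presented vectors $D(x-x^\circ)$ span a subspace $S$ on which $|B_*z|\le b^{-3}|z|$. Assume that either*

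*(i) $B_0=B_*$, or*

*(ii) $\dim S=b-m$ and $B_0$ is an independent standard Gaussian matrix.*

*Then, almost surely, Algorithm 1 makes at most $b-m$ updates, $\|B^\top B-P\|_{\rm op}\le b^{-2}$, and $BDx=s$ on the affine hull of the presented sub-patterns.*

## 5 Recall Phase

Recall has two stages. First each block tries to remove all of its own errors. Then the groups repair the few blocks that failed.

### 5.1 Intra-cluster Recall Algorithm

The block estimates the noise law from its reference neurons:

$$\hat V(y|q)=\frac{1+\#\{\text{references of value }q\text{ that read }y\}}{Q+\sqrt b},\qquad \pi(q|y)\propto\mu(q)\hat V(y|q).$$

It then works through the scales $\tau_t=2Q\sqrt K e^{\Lambda}(1-\gamma)^{t/2}$. Let $T$ be the first $t$ with $\tau_t\le1/b$, so that $T=O_Q(\varepsilon^{-2}\log(2/\varepsilon))$.

Fix a smooth nondecreasing staircase $\phi$ with $\phi(z+1)=\phi(z)+1$ and $\phi=0$ on $[-\frac14,\frac14]$. In round $t$, data neuron $i$ has query symbol $y_i$, relative gain $a=d_i/\tau_t$, and the nondecreasing activation

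$$\eta_{t,i}(\rho)=\begin{cases}a\,\dfrac{\sum_q q\,\pi(q|y_i)e^{-(\rho-aq)^2/2}}{\sum_q\pi(q|y_i)e^{-(\rho-aq)^2/2}},&a\le K,\\[2ex] a\,\phi(\rho/a),&a>K.\end{cases}$$

For $Q=2$ the first case is a logistic sigmoid. Below, $\eta_t$ acts entrywise, and $w_t,w_t'$ are independent standard Gaussian vectors in $\mathbb R^b$.

**Algorithm 2 (recall in a block).** Set $\bar\xi_0=0$. For $t=0,\dots,T$:

1. *Output.* The data neurons emit $\xi_t=\bar\xi_t-\tau_t\sqrt{\gamma/(K-1)}\,w_t$.
2. *Forward.* The constraint neurons compute $o_t=s-B\xi_t$. A pooling neuron computes
$$\sigma_t^2=\max\{\gamma,\ 1-K(K-1)|o_t|^2/(b\tau_t^2)\}.$$
3. *Backward.* The data neurons receive $r_t=\xi_t+KB^\top o_t+\tau_t\sigma_tw_t'$.
4. *Update.* With $c_t=\min\{\frac12,\frac1b\sum_i\eta_{t,i}'(r_{t,i}/\tau_t)\}$, set
$$\bar\xi_{t+1}=\frac{\tau_t\,\eta_t(r_t/\tau_t)-c_tr_t}{1-c_t}.$$

Finally, data neuron $i$ takes the value in $\mathcal Q$ nearest to $r_{T,i}/d_i$, and the reference neurons return to their fixed values.

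The gains are geometric for the following reason. In each round the neurons sample a range of signal-to-noise ratios evenly on a logarithmic scale. Their total squared error is therefore controlled by the area under an error curve, and that area is the conditional entropy of a symbol given its query. So one entropy condition lets every round succeed.

**Theorem 2.** *Let $P$ be a uniformly random orthogonal projection of rank $m$ in $\mathbb R^b$. With probability at least $1-1/b$, there is a set $\mathcal G\subseteq\mathcal Q^b$ with $\mu^{b}(\mathcal G)\ge1-1/b$ and the following property.*

*Let $x\in\mathcal G$, let $B$ have orthonormal rows with $\|B^\top B-P\|_{\rm op}\le b^{-2}$, and let $s=BDx$. Under every law $V$ with $I(V)\ge R+\varepsilon$, Algorithm 2 returns $x$ with probability at least $1-(Q+2)/b$.*

### 5.2 Inter-cluster Recall Algorithm

**Algorithm 3 (full recall).** Run Algorithm 2 in all blocks in parallel. Then repeat the following $\lceil3Q\log n\rceil$ times.

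1. Each group outputs the sign, in $\{-1,0,1\}$, of its sum minus its threshold.
2. Each pattern neuron adds the 64 signs it receives. It decreases by one if the total exceeds $32$ and increases by one if the total is below $-32$, always staying in $\mathcal Q$.

**Lemma 3.** *Let $\alpha=2^{-71}K^{-2}$. The partitions can be chosen so that, for every $x\in\mathcal Q^n$ satisfying the group constraints, the second stage takes every state within $\ell_1$ distance $\alpha n$ of $x$ to $x$.*

## 6 Pattern Retrieval Capacity

**Theorem 4 (main result).** *For every multiple $n$ of $b'$, there are partitions, initial weights $B_0$ and a dataset $\mathcal X\subseteq\mathcal Q^n$ with the following properties.*

1. *The dataset has at least $e^{Rn}$ patterns.*
2. *There are at most $\varepsilon n$ constraint and pooling neurons. Each cluster has at most $2b=\mathrm{poly}(1/\varepsilon)$ pattern neurons.*
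3. *Let Algorithm 1 see, in any order, any subset of $\mathcal X$ that has the same affine hull as $\mathcal X$. It makes at most $b$ updates per block, and all of $\mathcal X$ satisfies the learned constraints.*
4. *After learning, for every $x\in\mathcal X$ and every $V$ with $I(V)\ge R+\varepsilon$, Algorithm 3 returns $x$ with probability at least $1-e^{-n/b^2}$. This holds even if an adversary who sees all the noise changes $n/b^2$ further entries. Recall takes $O_Q(\varepsilon^{-2}\log(2/\varepsilon)+\log n)$ rounds.*

For a given $V$, choosing a capacity-achieving $\mu$ gives $e^{(\mathrm{Cap}(V)-\varepsilon)n}$ patterns.

For the noise of [1], a uniform input gives a uniform output, and each noise entry takes at most three values. Hence $I(V)\ge\log(Q/3)$ for every $p_e$, which gives the example in Section 1.

The next result shows that the exponent cannot be improved. It also explains why we use so few constraints.

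**Proposition 5.** *Suppose that some rule recalls a uniformly chosen pattern of $\mathcal X$ under $V$ with error probability $P_e$. Then*

$$(1-P_e)\log|\mathcal X|\le n\,\mathrm{Cap}(V)+\log2 .$$

*Suppose further that $Q=2$, that $V$ flips each entry with probability $p\in(0,\frac12)$, and that $\mathcal X$ satisfies $k$ linearly independent real affine constraints. Then, for absolute constants $c,C>0$,*

$$(1-P_e)\log|\mathcal X|\le n\,\mathrm{Cap}(V)-c(1-2p)^4k+C .$$

In the single-error peeling process analysed in [1], each step uses a constraint that involves the neuron being corrected and none of those corrected later. These constraints form a triangular system, so they are independent. Success therefore requires $k\ge(p-o(1))n$. By Proposition 5, that process loses a factor $e^{\Omega(n)}$ against Theorem 4 on binary patterns, whatever the degree distributions.

## 7 Analysis

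For vectors in $\mathbb R^b$, write $\langle u,v\rangle=b^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Put $\delta=b^{-1/4}$ and $\zeta=b^{-1/5}$, so that $\zeta^2\le\delta$.

The symbol $O^*(a)$ denotes a number, a vector (measured in $\|\cdot\|$) or an operator of size at most $K^Ca$. The exponent $C$ is absolute, and in particular independent of $C_0$ and of the round. Such bounds are asserted for $K$ large in terms of $Q$ and $C_0$. Thus $Q$, $\Lambda$, $1/\gamma$, $T$ and $\log b$ are all $O^*(1)$.

Only finitely many exponents occur. We choose $C_0$ so large that each $O^*(\delta)$ below is at most $\zeta$, and each $O^*(\zeta)$ is at most $K^{-3}$.

### 7.1 Proof of Lemma 1

By induction, $N$ is the projection onto the orthogonal complement of the vectors $D(x-x^\circ)$ seen so far, and $B=B_0N$. This gives $BDx=s$ on the affine hull. Each update lowers the rank of $N$ by one. Since $S$ meets the range of $P$ only at $0$, there are at most $b-m$ updates.

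The matrix $A=B_*N$ satisfies $\|A-B_*\|_{\rm op}\le b^{-3}$, so $\|AA^\top-I\|_{\rm op}\le3b^{-3}$. The projection $A^\top(AA^\top)^{-1}A$ onto its row space is therefore within $10b^{-3}\le b^{-2}$ of $P$. This settles case (i). In case (ii), $N$ has rank $m$, so $A$ and almost surely $B_0N$ both have the range of $N$ as their row space. ∎

### 7.2 Proof of Theorem 2

We first analyse an *ideal run*. In it, $P$ is random, $B^\top B=P$, the sub-pattern $x\sim\mu^b$ is independent of $P$, and $s=BDx$. The law $V$ is fixed and satisfies $I(V)\ge R+0.9\varepsilon$.

By Hoeffding's inequality, $\hat V$ is within $\zeta$ of $V$ entrywise, except with probability $\exp(-\Omega(b^{1/10}))$. We condition on such a $\hat V$, which depends only on the reference neurons.

Let $\beta=Dx$, and define

$$u_t=\frac{\sqrt{K-1}\,(\beta-\xi_t)}{\tau_t},\qquad h_t=\frac{r_t-\beta}{\tau_t},\qquad J=\frac{KP-I}{\sqrt{K-1}},$$

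$$F_{t,i}(z)=\eta_{t,i}(\beta_i/\tau_t+z)-\beta_i/\tau_t,\qquad U^c_{t,i}(z)=-\sqrt{\frac{K-1}{1-\gamma}}\;\frac{F_{t,i}(z)-cz}{1-c}.$$

Algorithm 2 becomes

$$h_t=Ju_t+\sigma_tw_t',\qquad \sigma_t^2=\max\{\gamma,1-K\|Pu_t\|^2\},\qquad u_{t+1}=U_t^{c_t}(h_t)+\sqrt\gamma\,w_{t+1}.\tag{1}$$

We write $\bar{\mathbb E}$ for an expectation averaged over the coordinate $i$, and $Z$ for an independent standard Gaussian.

**Lemma 6.** *The value $F_{t,i}(0)$ and the first three derivatives of $F_{t,i}$ are uniformly $O^*(1)$. The number $c_t^\circ=\bar{\mathbb E}F_t'(Z)$ lies in $[0,1/K]$, and $U=U_t^{c_t^\circ}$ satisfies*

$$\bar{\mathbb E}\,U(Z)^2\le1-7\gamma,\qquad \bar{\mathbb E}\,U'(Z)^2\le1-7\gamma .$$

*Proof.* If $a=d_i/\tau_t\le K$, then $\eta_{t,i}$ and its derivatives are cumulants of a variable in $[0,KQ]$. If $a>K$, then $F_{t,i}(z)=a\phi(z/a)$. This proves the first claim.

We next show that

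$$\bar{\mathbb E}F_t(Z)^2,\quad\bar{\mathbb E}F_t'(Z),\quad\bar{\mathbb E}F_t'(Z)^2\ \le\ (1-9\gamma)/K.\tag{2}$$

For $a>K$ the function $F_{t,i}$ vanishes on $[-K/4,K/4]$, so these coordinates contribute at most $K^{-3}$.

For $a\le K$, first let $(X,Y)=(x_i,y_i)$ have the law given by $\mu$ and $\hat V$. Let $\hat H=H(X|Y)$ and $M(\lambda)=\mathbb E\,\mathrm{Var}(X\mid Y,\sqrt\lambda X+Z)$. We apply, conditionally on $Y$, two identities for finitely supported variables [23, 24]:

$$\int_0^\infty M(\lambda)\,d\lambda=2\hat H,\qquad -M'(\lambda)=\mathbb E\big[\mathrm{Var}(X\mid Y,\sqrt\lambda X+Z)^2\big].$$

The activation is the posterior mean of $aX$, and its derivative is the posterior variance. Hence

$$\mathbb EF_{t,i}^2=\mathbb EF_{t,i}'=a^2M(a^2),\qquad \mathbb E(F_{t,i}')^2=-a^4M'(a^2).$$

As functions of $\log a\in\mathbb R$, both expressions are nonnegative and have integral $\hat H$. For the second, integrate by parts.

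Both are also $O^*(1)$-Lipschitz in $\log a$ for $a\le K$. Indeed, the posterior weights are proportional to $\pi(q|Y)\exp(-a^2(X-q)^2/2-a(X-q)Z)$, and the exponent has derivative $O^*(1+|Z|)$ in $\log a$.

The values of $\log a$ are spaced $\Lambda/b$ apart. Comparing sums with integrals, these coordinates contribute at most $\hat H/\Lambda+O^*(1/b)$. Replacing $\hat V$ by $V$ in the expectation costs $O^*(\zeta)$.

Under $V$ the conditional entropy is at most $H_*-0.4\varepsilon$. Under $\hat V$ it differs by $O_Q(\zeta\log b)$, so $\hat H\le H_*-\varepsilon/3$. Since $H_*\le\log Q$, we get $\hat H/\Lambda\le(1-10\gamma)/K$, and (2) follows.

Finally, write $c=c_t^\circ$. Gaussian integration by parts gives $\bar{\mathbb E}(F_t-cZ)^2=\bar{\mathbb E}F_t^2-c^2$. Also $\bar{\mathbb E}(F_t'-c)^2=\bar{\mathbb E}(F_t')^2-c^2$. Both quantities in the lemma are therefore at most

$$\frac{1-9\gamma}{(1-\gamma)(1-1/K)}\le1-7\gamma.\qquad∎$$

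The first bound of Lemma 6 keeps the error at the current scale. The second prevents finite-size deviations from growing exponentially with the number of rounds, which is why polynomial $b$ suffices.

Call a run *successful* if it returns $x$ and $\|u_t\|\le1$ for all $t\le T$.

**Lemma 7.** *The ideal run is successful with probability at least $1-e^{-(\log b)^2/3}$.*

*Proof.* **Step 1: revealing $P$.** We build vectors $e_0,f_0,\dots,e_T,f_T$, orthonormal for $\langle\cdot,\cdot\rangle$. Suppose that $S_t=\mathrm{span}\{e_k,f_k:k<t\}$ is $P$-invariant, that $P$ has rank $t$ on it, and that $P$ has been revealed only on $S_t$. By rotational invariance, $P$ is then conditionally a uniform projection of rank $m-t$ on $S_t^\perp$.

Let $e_t$ be the normalized component of $u_t$ in $S_t^\perp$, which is almost surely nonzero because of $w_t$. Then

$$Pe_t=p_te_t+\sqrt{p_t(1-p_t)}\,f_t,\qquad Pf_t=\sqrt{p_t(1-p_t)}\,e_t+(1-p_t)f_t .$$

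Here $p_t\sim\mathrm{Beta}(\frac{m-t}2,\frac{b-m-t}2)$, and $f_t$ is an independent uniform unit vector orthogonal to $S_t$ and $e_t$. The second equation follows from $P^2=P$. These equations determine $Pu_t$, so the run and the construction can continue.

We realize $f_t$ as the normalized projection of a fresh standard Gaussian vector $g_t$. All the $g_t,w_t,w_t'$ are then independent of each other and of $(x,y)$. By chi-square tail bounds, $|p_t-1/K|\le\delta$ and $\|f_t-g_t\|\le\delta$ for all $t\le T$, except with probability $e^{-\Omega(\sqrt b)}$.

Define

$$\Gamma=\sum_kf_k\langle e_k,\cdot\rangle,\qquad\Pi=\sum_kf_k\langle f_k,\cdot\rangle,\qquad\kappa=\frac{K-2}{\sqrt{K-1}},\qquad v_t=\Pi u_t .$$

On $S_{T+1}$ we obtain

$$J=\Gamma+\Gamma^*+\kappa\Pi+O^*(\delta).\tag{3}$$

Moreover $v_t\in\mathrm{span}(f_0,\dots,f_{t-1})$ and $\Gamma^*\Gamma u_t=u_t-v_t$.

**Step 2: uniform concentration.** Consider entrywise products of at most three factors, each of the form

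$$g_k,\quad w_k,\quad u_0,\quad z,\quad F_t'(z),\quad U_t^c(z),\quad (U_t^c)'(z),\quad\text{or}\quad(U_t^c)''(z),$$

where $z=\sum_k\theta_kg_k+\sigma w_t'$. Each factor has its own indices and its own parameters, with $|(\theta,\sigma)|\le2$ and $c\in[0,\frac12]$. We claim that the coordinate average of every such product is within $\delta$ of its $\bar{\mathbb E}$, simultaneously for all parameters.

Condition on all Gaussian entries being at most $\log b$ in absolute value. This event fails with probability $O^*(b)\,e^{-(\log b)^2/2}$. The conditioning keeps the coordinates independent, and by Cauchy–Schwarz it changes the expectations by $o(\delta)$.

Each product is now bounded by $O^*(1)$ and is $O^*(1)$-Lipschitz in its $O(T)$ parameters. A net of mesh $1/b$ has $e^{O^*(1)}$ points. At each point, Hoeffding's inequality bounds the probability of a deviation $\delta/2$ by $2e^{-\sqrt b/O^*(1)}$. A union bound proves the claim.

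All exceptional events so far have total probability at most $e^{-(\log b)^2/3}$. The rest of the proof is deterministic. By uniformity we may substitute random parameters, which $\bar{\mathbb E}$ then treats as constants.

**Step 3: the induction.** We prove for $t\le T$ that

$$\|u_t\|^2\le1-4\gamma,\qquad v_t=\sum_{j<t}\alpha_{tj}\Gamma u_j\quad\text{with}\quad\sum_j|\alpha_{tj}|\le t\zeta.\tag{4}$$

For $t=0$ we have $v_0=0$ and $\|u_0\|\le\frac12+\sqrt\gamma\|w_0\|\le0.7$.

Assume (4) up to $t$, and let $j\le t$. The estimates below follow directly from (4), so their exponents do not grow with $t$.

First, $v_j=O^*(\zeta)$. By (3), $\langle u_j,Ju_j\rangle=O^*(\zeta)$, so $K\|Pu_j\|^2=\|u_j\|^2+O^*(\zeta)$. Hence $\sigma_j^2=1-\|u_j\|^2+O^*(\zeta)$. Put

$$\theta_{jk}=\langle f_k,\Gamma u_j+\kappa v_j\rangle,\qquad z_j=\sum_k\theta_{jk}g_k+\sigma_jw_j'.$$

Since $\|\Gamma u_j\|^2=\|u_j\|^2-\|v_j\|^2$, equations (1) and (3) give

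$$\sum_k\theta_{jk}^2+\sigma_j^2=1+O^*(\zeta),\qquad h_j=z_j+\Gamma^*v_j+O^*(\delta).\tag{5}$$

By Step 2, the coordinate average of $F_j'(h_j)$ is $c_j^\circ+O^*(\zeta)<\frac12$, so it equals $c_j$. Write $U_j=U_j^{c_j}$. Using Lemma 6 and (5), we get

$$\sum_iU_{j,i}'(h_{j,i})=0,\qquad\bar{\mathbb E}\,U_j(z_j)^2\le1-6\gamma,\qquad\bar{\mathbb E}\,U_j'(z_j)^2\le1.\tag{6}$$

Now suppose $t<T$. Set $\bar u_0=u_0$ and $\bar u_{j+1}=U_j(z_j)+\sqrt\gamma\,w_{j+1}$. Then $u_{j+1}=\bar u_{j+1}+O^*(\zeta)$. Step 2 and (6) give $\|u_{t+1}\|^2\le1-5\gamma+O^*(\zeta)$, which proves the first part of (4) for $t+1$.

**Step 4: the residual.** Let $\Delta=\sum_{j<t}\alpha_{tj}\bar u_j$. Every entry of $\Delta$ is $O^*(\zeta)$. Also

$$\Gamma^*v_t=\sum_{j<t}\alpha_{tj}(u_j-v_j)=\Delta+O^*(\zeta^2).$$

Thus $h_t=z_t+\Delta+O^*(\delta)$, and Taylor's theorem gives

$$U_t(h_t)=U_t(z_t)+U_t'(z_t)\Delta+O^*(\delta),\qquad U_t'(h_t)=U_t'(z_t)+U_t''(z_t)\Delta+O^*(\delta).\tag{7}$$

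Fix $k\le t$. Replace $f_k$ by $g_k$, insert the first expansion, apply Step 2, and integrate by parts in $g_k$. The result is

$$\langle f_k,u_{t+1}\rangle=\theta_{tk}\,\bar{\mathbb E}\big[U_t'(z_t)+U_t''(z_t)\Delta\big]+\sum_{1\le j<t}\alpha_{tj}\chi_j\theta_{j-1,k}+O^*(\delta),$$

where $\chi_j=\bar{\mathbb E}[U_t'(z_t)U_{j-1}'(z_{j-1})]$. By (6) and Cauchy–Schwarz, $|\chi_j|\le1$.

By Step 2 and the second expansion in (7), the expectation multiplying $\theta_{tk}$ is within $O^*(\delta)$ of the coordinate average of $U_t'(h_t)$. That average is zero by (6). Since also $\alpha_{tj}\kappa v_{j-1}=O^*(\zeta^2)$, we conclude that

$$v_{t+1}=\sum_{1\le j<t}\alpha_{tj}\chi_j\,\Gamma u_{j-1}+O^*(\delta),\tag{8}$$

with the remainder in $\mathrm{span}(f_0,\dots,f_t)$.

It remains to expand this remainder. For $k,j\le t$, Step 2 gives $\langle w_k,u_j-v_j\rangle=\sqrt\gamma\,\mathbf 1_{k=j}+O^*(\zeta)$ and $\|w_k\|\le2$. Hence, for all real $\lambda_0,\dots,\lambda_t$,

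$$\Big\|\sum_j\lambda_j\Gamma u_j\Big\|=\Big\|\sum_j\lambda_j(u_j-v_j)\Big\|\ge\frac{\sqrt\gamma}4\max_j|\lambda_j| .$$

So $\Gamma u_0,\dots,\Gamma u_t$ form a basis of $\mathrm{span}(f_0,\dots,f_t)$. In this basis the remainder in (8) has coefficients of total absolute value $O^*(\delta)\le\zeta$. This proves (4) for $t+1$.

Finally, (5) at $j=T$ and Step 2 give $\|h_T\|\le2$. Therefore $|r_{T,i}/d_i-x_i|\le2\sqrt b\,\tau_T<\frac12$ for every $i$, and the run returns $x$. ∎

**Passing to all noise laws.** Consider the laws whose entries are multiples of $b^{-2}$ and which satisfy $I\ge R+0.9\varepsilon$. There are at most $(b^2+1)^{Q^2}$ of them. Let $\Phi(P,x)$ be the sum, over these laws, of the conditional probability that the ideal run is unsuccessful.

Lemma 7 gives $\mathbb E\,\Phi\le b^{-3}$. Apply Markov's inequality twice. For all $P$ outside a set of probability $1/b$, the set $\mathcal G=\{x:\Phi(P,x)\le1/b\}$ has measure at least $1-1/b$.

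By continuity of entropy, every $V$ with $I(V)\ge R+\varepsilon$ is within $b^{-2}$ entrywise of one of these laws. The two query distributions on a block differ by at most $Q/b$ in total variation. So for $x\in\mathcal G$, the ideal run under $V$ is unsuccessful with probability at most $(Q+1)/b$.

**Passing to learned weights.** Fix $P$, $x$ and the query. We couple the run using $P$ with the run using $B^\top B$, one round at a time.

Suppose both runs have the same $u_t$, with $\|u_t\|\le1$. By (1), the two laws of $h_t$ are spherical Gaussians. Their means are at Euclidean distance $O^*(b^{-3/2})$. Their variances lie in $[\gamma,1]$ and differ by $O^*(b^{-2})$. Their relative entropy is therefore $O^*(b^{-3})$.

By Pinsker's inequality, they can be coupled to agree except with probability $O^*(b^{-3/2})$. Summing over all rounds adds at most $1/b$ to the failure probability. This proves Theorem 2. ∎

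### 7.3 Proof of Lemma 3

Choose the partitions independently and uniformly. Take a set of $k\le2\alpha n$ neurons and reveal its $64k$ group memberships one at a time. Each falls in an already used group with conditional probability at most $2kK/n$. So the probability that some such set meets fewer than $62k$ groups is at most

$$\sum_{1\le k\le2\alpha n}\Big(\frac{en}k\Big)^k2^{64k}\Big(\frac{2kK}n\Big)^{2k}\le\sum_{k\ge1}(e/16)^k<1 .$$

Fix partitions for which no such set exists.

Let $E$ be the set of wrong neurons, with $1\le|E|\le\alpha n$. At least $60|E|$ groups meet $E$ exactly once. Hence at most $|E|/4$ neurons of $E$ share 16 or more of their groups with other members of $E$. Every remaining neuron of $E$ receives a net feedback of at least $49-15>32$ and moves toward its correct value.

A correct neuron can move only if more than 32 of its groups meet $E$. For any set $E'$ of such neurons with $|E'|\le|E|$, expansion gives

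$$62(|E|+|E'|)\le64|E|+32|E'|.$$

So at most $|E|/15$ correct neurons move.

The $\ell_1$ error thus falls by at least $(\frac34-\frac14-\frac1{15})|E|\ge0.4|E|$, which is at least a fraction $0.4/Q$ of it. After $\lceil3Q\log n\rceil$ rounds the error is below one, and hence zero. ∎

### 7.4 Proof of Theorem 4

Take $P=B_*^\top B_*$ and $\mathcal G$ from Theorem 2, take the partitions from Lemma 3, and set $B_0=B_*$. There are at most $(m+Q^2+2)n/b'+64n/K\le66n/K\le\varepsilon n$ auxiliary neurons, which proves part 2.

**Counting.** By Chebyshev's inequality, the words with $\mu^b(x)\le e^{-b(H(\mu)-\varepsilon/10)}$ have measure at least $3/4$. Hence $|\mathcal G|\ge\frac12e^{b(H(\mu)-\varepsilon/10)}$.

Let $W$ be $b^4B_*D$ with each entry rounded to the nearest integer. On $\mathcal Q^b$, the integer vector $Wx$ takes at most

$$(5Qb^5e^\Lambda)^m\le e^{b(H_*+\varepsilon/10)}$$

values, by the choice of $K$. So $Wx$ is constant on some $\mathcal C\subseteq\mathcal G$ with

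$$\log|\mathcal C|\ge b(R+0.3\varepsilon)-\log2\ge b'(R+\varepsilon/8).$$

Consider all patterns whose data sub-patterns lie in $\mathcal C$. Their vector of group sums takes at most $(QK)^{64n/K}\le e^{\varepsilon n/8}$ values. Let $\mathcal X$ be a largest class on which this vector is constant. Then $|\mathcal X|\ge e^{Rn}$, proving part 1.

**Learning.** For $x,x'\in\mathcal C$, the vector $D(x-x')$ lies in the kernel of $WD^{-1}$. Since $d_i\ge1$, every $z$ in this kernel satisfies

$$|B_*z|=|(B_*-b^{-4}WD^{-1})z|\le b^{-3}|z| .$$

Lemma 1(i) now gives part 3. It also shows that Theorem 2 applies to the learned weights.

**Recall.** Without the adversary, the blocks fail independently, each with probability at most $(Q+2)/b\le\alpha/(4Q)$. By Hoeffding's inequality, more than a fraction $\alpha/(2Q)$ of them fail with probability at most

$$\exp\Big(-\frac{\alpha^2n}{8Q^2b'}\Big)\le e^{-n/b^2}.$$

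The blocks touched by the adversary contain at most $b'n/b^2\le\alpha n/(2Q)$ neurons. So at most $\alpha n/Q$ neurons are wrong after the first stage, and the $\ell_1$ error is at most $\alpha n$. Lemma 3 completes the proof. ∎

### 7.5 Proof of Proposition 5

Let $X$ be a uniform pattern and $Y$ its query. Fano's inequality gives $(1-P_e)\log|\mathcal X|\le I(X;Y)+\log2$, and $I(X;Y)\le n\,\mathrm{Cap}(V)$. This is the first bound.

For the second, write the symbols as $\pm1$, put $\theta=1-2p$, and let $Y'$ be uniform on the cube. Then

$$I(X;Y)=n\,\mathrm{Cap}(V)-\mathrm{KL}(Y\|Y').$$

Let $P$ be the rank-$k$ projection onto the span of the constraints, so that $PX=v$ is constant. The function $f(y)=|Py-\theta v|$ satisfies $\mathbb Ef(Y)^2=(1-\theta^2)k$ and $\mathbb Ef(Y')^2\ge k$.

Since $f$ is convex and 1-Lipschitz, Talagrand's inequality [25] gives $\mathbb E\,e^{\lambda(f(Y')-\mathbb Ef(Y'))}\le e^{A\lambda^2}$ for all real $\lambda$, with $A$ absolute. In particular $\mathrm{Var}f(Y')\le2A$. Therefore

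$$G:=\mathbb Ef(Y')-\mathbb Ef(Y)\ge\theta^2\sqrt k/2-\sqrt{2A}.$$

The variational formula for relative entropy gives

$$\mathrm{KL}(Y\|Y')\ge\sup_\lambda(\lambda G-A\lambda^2)=\frac{G^2}{4A}\ge\frac{\theta^4k}{32A}-\frac12 .\qquad∎$$

## 8 Conclusions and Final Remarks

Local real linear constraints and neural recall lose nothing in the capacity exponent, for any finite alphabet and any memoryless noise. The network need not know the noise law, and its clusters have size polynomial in the inverse gap.

There are three limitations. First, Theorem 4, like the capacity theorem of [1], proves that a suitable dataset exists, and it makes no claim about natural data. Second, the constants are large, and we report no experiments. Third, the dataset is chosen after the random initial weights, which therefore already approximate its constraints. Lemma 1(ii) allows independent initial weights whenever the examples span a local subspace of dimension $b-m$, but we have not proved that our dataset has this property.
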